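# How Much Information Does STAGE Lose without Attribute Identifiers?

Claude

*Autonomous unpublished manuscript*

## Abstract

STAGE (Shen et al., 2025) transfers graph neural networks across attribute domains by encoding, separately for each edge, the pairwise dependencies among unnamed attributes. Omitting the names costs expressivity, and we determine the order of this cost in the worst case. For $d$ real-valued attributes, with $d$ large and the number of nodes sufficiently large in terms of $d$, STAGE loses $\Theta(d\log d)$ bits per node, *even when no attribute has ties*. An encoder that reads only marginals has a loss of the same order. If ties are allowed, the same holds for dependencies of every order. We also find the limit of all *edge-local* encoders, which see only how the two endpoints of an edge compare with the other nodes. Without ties, each of them loses at least $d\log\log d-O(d)$ bits per node in the worst case. One of them, which reads node identities, attains this bound up to $O(d)$.

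## 1. Introduction

A representation is a maximal invariant if it distinguishes any two inputs that are not related by a prescribed symmetry. For zero-shot transfer across attribute domains, the relevant symmetries are relabelings of nodes, permutations of attributes, and increasing transformations of each attribute. Shen et al. (2025) call their compositions COGGs.

Their method, STAGE, replaces the attributes at the endpoints of each edge by a small graph of marginal and conditional probabilities. Their Theorem 3.3 concerns its maximal expressivity when the nodes of this graph carry attribute identifiers. Their Theorem 3.4 gives COGG invariance when the identifiers are removed. They note that the removal sacrifices expressivity, without quantifying the sacrifice, and they propose higher-order dependencies as future work.

One might expect the sacrifice to be small for continuous attributes. The marginals already reveal the ranks of a node, so only the assignment of ranks to attributes is missing. This amounts to $O(d\log d)$ bits per node, whereas STAGE supplies about $d^2$ further exact probabilities per node. *We show that these probabilities can leave a constant fraction of the missing bits undetermined.*

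The table gives the worst-case loss in bits per attribute value, for large $d$ and sufficiently many nodes.

| Encoder | Attributes | Lower bound | Upper bound |
|---|---|---|---|
| STAGE | no ties | $(\frac17-o(1))\log d$ | $\log d+1$ |
| Dependencies of any order | ties allowed | $\log d-O(1)$ | $\log d+1$ |
| Most informative edge-local encoder | no ties | $\log\log d-O(1)$ | $\log\log d+O(1)$ |

The first lower bound is our main result. All the lower bounds concern the input given to the networks, so they hold for every width, depth and training procedure.

## 2. Edge Encoders and Information Loss

Let $G=(V,E,\boldsymbol X)$ have $n$ nodes and $d\ge2$ real-valued attributes, also called *columns*. Throughout, graphs are undirected, $E$ contains both orientations of each edge, and no node is isolated. Logarithms are in base 2. The attributes are *tie-free* if each column has $n$ distinct values. Define

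$$P_j(v)=\{w: x_j^w\le x_j^v\},\qquad \Gamma^v_{jl}=|P_j(v)\cap P_l(v)|.$$

Thus $\Gamma^v_{jj}$ is the rank of $v$ in column $j$. Let $e(S,S')=|E\cap(S\times S')|$.

The *STAGE-edge-graph* of $(u,v)$ has the $2d$ nodes $(u,j)$ and $(v,j)$, for $j\in[d]$. The node $(u,j)$, the arc from $(u,j)$ to $(u,l)$, and the arc from $(u,j)$ to $(v,l)$ have the respective weights

$$\frac{\Gamma^u_{jj}}n,\qquad \frac{\Gamma^u_{jl}}{\Gamma^u_{ll}},\qquad \frac{e(P_j(u),P_l(v))}{e(V,P_l(v))}.\tag{1}$$

The same formulas apply with $u$ and $v$ exchanged. This follows Definition 2.1 and Figure 2 of Shen et al. We do not analyze the extra p-value feature that they append in some experiments.

**Definition 2.1** (Edge encoders)**.** Each of the following encoders assigns an object to every edge $(u,v)$.

- $\Phi_{\rm S}$ gives the isomorphism class of the STAGE-edge-graph.
- $\Phi_k$ gives the isomorphism class of a weighted hypergraph on the same $2d$ nodes. These nodes stand for the events $A\in P_j(u)$ and $B\in P_j(v)$. Each set of at most $k$ events is weighted by its joint probability under $(A,B)\sim{\rm Unif}(E)$. If the set concerns one endpoint, it also carries its probability under a uniformly random node.
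- $\Phi_{\rm loc}$ gives the multiset $\{\!\{(P_j(u),P_j(v)):j\in[d]\}\!\}$ of pairs of node sets.

An encoder is *edge-local* if its value at $(u,v)$ is a function of $V,E,u,v$ and the value of $\Phi_{\rm loc}$ at $(u,v)$.

All these encoders are edge-local. The encoder $\Phi_1$ reads only marginals, and $\Phi_2$ determines $\Phi_{\rm S}$. The class is generous: it permits dependencies of all orders, node identities, the full topology, and the matching of attributes between the two endpoints.

Two attribute matrices on the same graph are *equivalent* if their rank tables agree after a graph automorphism and a permutation of columns. This is the relation induced by COGGs.

**Definition 2.2** (Information loss)**.** Fix $(V,E)$ and $d$. The loss $\Lambda(\Phi)$ is the logarithm of the largest number of pairwise inequivalent attribute matrices on which $\Phi$ agrees at every edge. The loss $\Lambda^\circ(\Phi)$ is defined in the same way for tie-free matrices.

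Up to rounding, the loss is the number of extra bits needed to recover the attributes, up to equivalence, from the graph and its edge encodings. With attribute identifiers it is zero, because the marginals then list the rank table.

## 3. Limits of STAGE

We first treat STAGE itself (Section 3.1), and then its extensions (Section 3.2). Complete proofs are in Appendix A.

### 3.1. Pairwise Dependencies without Ties

**Theorem 3.1.** *Let $\varepsilon>0$, let $d$ be sufficiently large in terms of $\varepsilon$, and let $n$ be sufficiently large in terms of $d$. On the star with $n$ nodes,*

$$\Lambda^\circ(\Phi_{\rm S})\ge\left(\tfrac17-\varepsilon\right)nd\log d .$$

*With $\frac1{14}$ in place of $\frac17$, this holds on every graph obtained by attaching one leaf to each node of an arbitrary graph on $n/2$ nodes.*

*Conversely, for every graph, $d$ and $k\ge1$, both $\Lambda(\Phi_{\rm S})$ and $\Lambda(\Phi_k)$ are at most $nd\log(2d)$.*

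A direct pigeonhole argument on the STAGE-edge-graphs fails, because they have too many entries. We instead build a table with small ties and break the ties in many ways. The table is designed so that a short summary of these choices determines each matrix $\Gamma^v$ up to a permutation of columns.

**Lemma 3.2** (Symmetric tables with pools)**.** *Let $b,g\ge2$ and $K=b^2g^3$. Let $q\ge8bK$ be a multiple of $K$, and put $D=qg$. For every sufficiently large $N$, there is a table with $N$ nodes and $D$ columns satisfying the following.*

1. *Every tie class has size $1$ or $b$. Call those of size $b$* pools. *The members of a pool in column $j$ can be numbered $v_1,\dots,v_b$ so that they are strictly increasing in every column $l\ne j$.*
2. *For each node $v$, the columns in which $v$ belongs to a pool are partitioned into* bundles *of size $g$. The node $v$ has the same number in all pools of one bundle.*
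3. *Let $B_j(v)$ be the set of nodes strictly below $v$ in column $j$. The matrix $C^v_{jl}=|B_j(v)\cap B_l(v)|$ is invariant under permutations of columns within the bundles of $v$.*
4. *At least $(1-8bK/q)ND$ entries of the table belong to pools.*

Here is how the lemma is used. By property 1, breaking a pool affects $\Gamma^v$ through only two integers. By property 3, STAGE retains only the multiset of these pairs in each bundle. We break pools using low-discrepancy permutations. They carry $(1-o(1))\log b$ bits per entry, while the multisets carry at most two bits per entry for a suitable $g=b^{1+o(1)}$. The lemma then needs $D=b^{7+o(1)}$ columns, which gives the constant $\frac17$.

### 3.2. Higher-Order Dependencies and Edge-Local Encoders

When ties are allowed, higher-order dependencies do not improve even the leading constant of the upper bound.

**Proposition 3.3.** *Let $n$ be a multiple of $(d!)^2$. On the cycle with $n$ nodes, for every $k\ge1$,*

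$$\Lambda(\Phi_k)\ge n\log d!-O_d(\log n).$$

Without ties, the best possible edge-local encoder reduces the loss per value from order $\log d$ to $\log\log d$, and no further.

**Theorem 3.4.** *There is an absolute constant $C$ such that, for $d\ge C$ and $n\ge(\log d)^2$, every edge-local encoder $\Phi$ satisfies*

$$\Lambda^\circ(\Phi)\ge nd(\log\log d-C)$$

*on the star. On every graph, $\Lambda^\circ(\Phi_{\rm loc})\le nd(1+\log\lceil\log d\rceil)$.*

Invariance itself does not force this loss. Tie-free inputs have a standard canonical form. For each column, relabel the nodes by their ranks in that column, then sort the columns of the rank table and sort the edge list. Keep the lexicographically smallest of the $d$ results. Two inputs give the same result exactly when they are related by a COGG. Up to logarithmic factors, this takes time $O(nd^2+|E|d)$, within the $O(|E|d^2)$ cost of STAGE.

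## 4. A Link Prediction Example

A simple instance of the mechanism behind Theorem 3.4 shows that the lost information can decide a task.

Let $d$ be even and $N\le\frac12\binom d{d/2}$. Take any graph on $N$ customers and $N$ products, and attach two leaves to each of these $2N$ nodes. Every column lists the leaf pairs consecutively in one fixed order, followed by the customers and products in one fixed order. Only the order within each leaf pair varies, so each pair splits the columns into two parts.

Give the customers distinct balanced splits, and give the products the same splits in uniformly random order. The task is to link each customer to the product with the same split. Comparing splits is a COGG-invariant rule and is always correct.

Each leaf has two possible sets $P_j$, each occurring $d/2$ times, and all other sets $P_j$ are fixed. Hence $\Phi_{\rm loc}$ does not depend on the matching. Every predictor using the topology and an edge-local encoder therefore has expected Hits@1 equal to $1/N$ among the products. With 16 attributes and 3,600 nodes, comparable to the datasets of Shen et al., this is $1/600$.

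## 5. Related Work

**Expressivity across attribute domains.** The closest work is Shen et al. (2025), who identify the tradeoff studied here. Finkelshtein et al. (2025) prove a universality theorem on multisets for networks respecting node, label and feature permutations. Eliasof et al. (2026) give nodes that a deterministic covariance operator confuses but a random projection separates. Maron et al. (2020) show that processing symmetric elements separately can be less expressive than sharing information among them. To our knowledge, no earlier work bounds the number of inputs that STAGE or its extensions confuse.

**Random utility.** The multisets $\{\!\{P_j(v)\}\!\}_j$ form the flow on subsets associated with a random utility model (Falmagne, 1978; Fiorini, 2004). Two orders with a common initial set can exchange their continuations without changing this flow (Fishburn, 1998; Turansick, 2022). Section 4 and the lower bound in Theorem 3.4 use this known exchange. By the upper bound in Theorem 3.4, such exchanges cannot yield Theorem 3.1.

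**Combinatorial tools.** The proof of Theorem 3.1 borrows three tools. Layered graphs with unique paths come from Hesse (2003) and Coppersmith & Elkin (2006). Designs with prescribed cyclotomic differences come from Wilson (1972). The low-discrepancy permutations are nets (Niederreiter, 1987), generated by the recursion of Leobacher et al. (2015).

## 6. Conclusion and Future Work

In the worst case, STAGE loses a constant fraction of the information that attribute identifiers can supply, even without ties. For tie-free attributes, the optimal edge-local loss is $d\log\log d+O(d)$ bits per node.

Theorem 3.1 concerns exact expressivity. Its construction needs $n$ at least exponential in $d$, and the confused tables differ by small changes of rank. It does not describe typical datasets. We leave open whether polynomially many nodes suffice, and what the optimal constant is. For $\Phi_k$ with $k\ge3$ and no ties, our bounds place the loss per value only between $\log\log d-O(1)$ and $\log d+1$.

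## A. Proofs

### A.1. Two counting lemmas

**Lemma A.1.** *Consider a family of distinct tie-free rank tables in which each node has the same multiset of ranks in all tables. Each table is equivalent to at most $d^n\,d!$ members of the family.*

*Proof.* An equivalence must send each node to a node with the same multiset of ranks. A given rank occurs at no more than $d$ nodes. There are therefore at most $d^n$ possible node maps and $d!$ column permutations. □

For a permutation $\pi$, define the *signature* of $i$ to be the pair

$$\big(\pi(i),\ \#\{i'<i:\pi(i')<\pi(i)\}\big).$$

**Lemma A.2.** *Let $m\ge2$ and $b=m^m$. There is a set $\mathcal N$ of $(m!)^b$ permutations of $[b]$ over which each $i\in[b]$ has at most $(m^2+1)b$ signatures.*

*Proof.* Define sets $\mathcal N_s$ of permutations of $[m^s]$ recursively, starting from the single permutation of $[1]$. Cut $[m^s]$ into $m$ consecutive equal blocks, and order the blocks internally by any $\pi_1,\dots,\pi_m\in\mathcal N_{s-1}$. For each $k$, give the $m$ elements that are $k$-th in their blocks the positions $(k-1)m+1,\dots,km$, in any order.

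Different choices give different permutations. Hence

$$|\mathcal N_s|=|\mathcal N_{s-1}|^m(m!)^{m^{s-1}}=(m!)^{sm^{s-1}}.$$

Take $\mathcal N=\mathcal N_m$.

Let $F_\pi(i,w)=\#\{i'\le i:\pi(i')\le w\}$. Write $i=am^{s-1}+i_0$ with $1\le i_0\le m^{s-1}$, and $w=km+r$ with $0\le r<m$. For $\pi\in\mathcal N_s$,

$$0\le F_\pi(i,w)-ak-F_{\pi_{a+1}}(i_0,k)\le r.$$

By induction, $F_\pi(i,w)$ varies by at most $sm$ as $\pi$ ranges over $\mathcal N_s$. The signature of $i$ is $(w,F_\pi(i,w)-1)$ with $w=\pi(i)$, which gives the bound. □

### A.2. Construction of symmetric tables with pools

We prove Lemma 3.2 in six steps. Steps 1 and 2 produce pools with properties 1 and 2. Steps 3 and 4 place most entries in pools. Steps 5 and 6 establish property 3.

**Step 1: Points, lines and heights.** Let $Q=\mathbb Z_{bg}\times\mathbb Z_{bg^2}$, so that $|Q|=K$. A *point* is a pair $(i,z)\in[b]\times Q$, and $i$ is its *level*. For $z\in Q$ and a direction $\delta\in\{0,\dots,g-1\}$, define the *line*

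$$\{(i,\ z+i(\delta,\delta^2)):i\in[b]\}.$$

There are $Kg$ lines, and each point lies on $g$ of them.

**Lemma A.3.** *For each line $\ell$, there is a function $h_\ell$ from points to $\{-b,\dots,b\}$ that vanishes exactly on $\ell$ and increases strictly with the level along every other line.*

*Proof.* Draw an upward arc between consecutive points of each line. Consider a directed path between two points of $\ell$. Let its arcs have directions $\delta_1,\dots,\delta_k$, where $k<b$, and let $\delta$ be the direction of $\ell$. Then

$$\textstyle\sum_i\delta_i\equiv k\delta\pmod{bg},\qquad\sum_i\delta_i^2\equiv k\delta^2\pmod{bg^2}.$$

All four quantities are nonnegative and smaller than their moduli, so both congruences are equalities. Thus $\sum_i(\delta_i-\delta)^2=0$, and the path stays on $\ell$. In particular, distinct lines share at most one point.

For a point $\xi\notin\ell$ of level $i$, put $h_\ell(\xi)=i$ if $\xi$ is reachable from $\ell$, and $h_\ell(\xi)=i-b-1$ otherwise. Put $h_\ell=0$ on $\ell$. Consider an arc $\xi\to\xi'$ of another line.

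- If $\xi\in\ell$, then $\xi'$ is reachable and off $\ell$, so its height is positive.
- If $\xi\notin\ell$ is reachable, then so is $\xi'$. The path property gives $\xi'\notin\ell$, so the height increases by one.
- Otherwise $h_\ell(\xi)<0$, and the height either increases by one or becomes nonnegative. □

**Step 2: Schedules, clusters and rounds.** A *schedule* is a vector $x\in\mathbb Z^D$ that takes each of the *times* $s+1,\dots,s+q$ exactly $g$ times, for some $s\in\{0,\dots,q^2-1\}$. Its *age* at time $t$ is $t-s$. Call $t$ *interior* if $q\le t\le q^2$. At an interior time, all ages $1,\dots,q$ are possible.

Let $J$ be a set of $Kg$ columns, identified with the lines. A *cluster* on $J$ at time $t$ assigns a schedule $x^\xi$ to each point $\xi$ such that:

- **(C1)** $x^\xi_j=t$ exactly when $j\in J$ and $\xi$ lies on line $j$.
- **(C2)** For every line $j\in J$ and every column $l\in[D]\setminus\{j\}$, the time $x^\xi_l$ increases strictly as $\xi$ moves up line $j$.

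Call an integer $a$ *admissible* if all the numbers $a_i=a-i(K+1)$, for $i\in[b]$, lie in $[(b+1)K,\ q-(b+1)K]$. There are at least $q-6bK$ admissible integers.

**Lemma A.4.** *For interior $t$ and admissible $a$, there is a cluster on $J$ whose schedules of level $i$ have age $a_i$ at time $t$.*

*Proof.* Fix a $g$-to-one map $\iota:J\to\{0,\dots,K-1\}$. For $l\in J$, put $x_l^\xi=t$ if $\xi$ lies on $l$. Otherwise put

$$x_l^\xi=t+Kh_l(\xi)+\iota(l),$$

which differs from $t$. The time $t$ is used exactly $g$ times. Any other time determines $\iota(l)$, so it is used at most $g$ times. If $\xi$ has level $i$, admissibility places all these times in $[t-a_i+1,\ t-a_i+q]$. Lemma A.3 gives (C2) for $l\in J$.

List the $q$ times of that interval in increasing order, each $g$ times, and delete the $Kg$ occurrences already used. Give the $k$-th remaining occurrence to the $k$-th column outside $J$. Its position in the original list lies between $k$ and $k+Kg$, so its time lies in

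$$t-a_i+\lceil k/g\rceil+[0,K].$$

This interval moves up by $K+1$ at each level, which proves (C2) outside $J$. All occurrences of $t$ were used within $J$, so (C1) holds. □

The *reflection* of a cluster replaces every entry $x_l^\xi$ by $2t-x_l^\xi$. It changes age $a_i$ to $q+1-a_i$, preserves (C1), and reverses the monotonicity in (C2).

A *round* consists of a partition of the columns into $q/K$ sets of size $Kg$, a cluster on each set at the same time $t$, and the reflections of these clusters. Its *members* are the schedules of all these clusters, counted with multiplicity.

**Step 3: A population with exchangeable pairs.** Put $W=2bq(g!)^q$.

**Lemma A.5.** *There are a prime $p$ and a finite set $U$ with the following structure. Each $u\in U$ has a schedule $x(u)$ and* values *$y_j(u)\in\mathbb Z\times\mathbb F_p$, where the first coordinate of $y_j(u)$ is $x_j(u)$. At least a $1-1/q$ fraction of $U$ is designated* regular*, and:*

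- **(U1)** *For all values $y,y'$, the number of $u$ with $(y_j(u),y_l(u))=(y,y')$ is the same for all pairs $j\ne l$.*
- **(U2)** *For regular $u$, equal times imply equal values. For $j\ne l$ and $y\ne y'$, at most one regular $u$ has $(y_j(u),y_l(u))=(y,y')$.*
- **(U3)** *There is a positive multiple $\mu$ of $W$ such that, for every value $(t,\eta)$ and every schedule $x$ taking time $t$, exactly $\mu$ regular elements have schedule $x$ and take the value $(t,\eta)$.*

We use the following theorem of Wilson (1972). Fix $\chi$ and $r$, let $p\equiv1\pmod\chi$ be a sufficiently large prime, and let $H$ be the subgroup of index $\chi$ in $\mathbb F_p^*$. For any prescribed cosets $H_{ij}$ of $H$, there are $f_1,\dots,f_r\in\mathbb F_p$ with $f_j-f_i\in H_{ij}$ for all $i<j$.

*Proof.* Take $D-g$ regular copies and $g-1$ auxiliary copies of each schedule, and call them *templates*. The regular fraction is $(D-g)/(D-1)\ge1-1/q$. In every template, we first color each pair of columns $(j,l)$ with $x_j<x_l$.

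Fix times $t<t'$ that occur together in a schedule. The number $\nu$ of schedules with $(x_j,x_l)=(t,t')$ is the same for all $j\ne l$. Each schedule partitions the columns into $q$ parts according to time. Consider the regular templates that take both times and have a given partition. Every ordered pair of distinct parts occurs equally often as $(x^{-1}(t),x^{-1}(t'))$. Split these templates into batches containing each ordered pair of parts exactly once.

Do this for every partition, and give the batches distinct colors $1,2,\dots$. In a regular template, every pair of columns with times $(t,t')$ receives the color of its batch.

Every partition has equally many batches, and a fraction $(D-g)/(D-1)$ of the partitions separate two given columns $j,l$. A batch contains one template with $(x_j,x_l)=(t,t')$ if its partition separates them, and none otherwise. There are $(D-g)\nu$ such regular templates. Hence there are $(D-1)\nu$ colors, of which $(g-1)\nu$ are unused at $(j,l)$.

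Assign these unused colors bijectively to the pair $(j,l)$ in the $(g-1)\nu$ auxiliary templates with $(x_j,x_l)=(t,t')$. Now, for every $j\ne l$, the templates with $(x_j,x_l)=(t,t')$ use each color in $[(D-1)\nu]$ exactly once at $(j,l)$.

Let $\chi$ be the largest color used for any pair of times. By Dirichlet's theorem, choose a large prime $p\equiv1\pmod{2\chi W}$. The subgroup $H$ of index $\chi$ contains $-1$, and $W$ divides $|H|$. Number its cosets $H_1,\dots,H_\chi$.

For each template, choose $f\in\mathbb F_p^D$ such that $f_l-f_j\in H_c$ whenever $(j,l)$ has color $c$. For distinct columns with equal times, require $f_l=f_j$ in regular templates and $f_l-f_j\in H$ in auxiliary templates. Wilson's theorem provides these vectors, with $r=q$ and $r=D$ respectively.

For each template and each $(\lambda,\beta)\in H\times\mathbb F_p$, create an element of $U$ with

$$y_j=(x_j,\ \lambda f_j+\beta).$$

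It is regular if its template is. If $f_l-f_j\in H_c$, then $(\lambda f_j+\beta,\lambda f_l+\beta)$ runs exactly once through the pairs with difference in $H_c$.

It follows that, for $t<t'$, the pair of values $((t,\eta),(t',\eta'))$ occurs at $(j,l)$ exactly once if $\eta'-\eta\in H_1\cup\dots\cup H_{(D-1)\nu}$, and never otherwise. This proves (U2), and proves (U1) for distinct times.

For equal times, a regular template contributes $|H|$ elements to each pair with $\eta'=\eta$. An auxiliary template contributes one to each pair with $\eta'-\eta\in H$. The number of schedules with $x_j=x_l=t$ is the same for all $j\ne l$, so (U1) follows. Finally, (U3) holds with $\mu=(D-g)|H|$. □

**Step 4: Forming the table.** Fix a value $y=(t,\eta)$ with $t$ interior. For each admissible $a$, form one round from the clusters of Lemma A.4, and take its images under all $D!$ column permutations.

A round has $q$ unreflected members at each level. Therefore, for fixed $a$ and $i$, these images use every schedule of age $a_i$ exactly $q(g!)^q$ times as an unreflected member of level $i$. A given age arises from at most $b$ pairs $(a,i)$, and from at most $b$ more by reflection. Thus every schedule is used at most $W$ times.

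Repeat this collection of rounds $\mu/W$ times. By (U3), we can assign to all its members distinct regular elements that take the value $y$ and have the required schedules.

Each admissible $a$ uses $2qb\,D!\,\mu/W=\mu D!/(g!)^q$ elements, out of the $q\mu D!/(g!)^q$ regular elements taking the value $y$. So a fraction at least $1-6bK/q$ of them is used. Interior times account for at least a $1-1/q$ fraction of the entries of regular elements. After doing this at every value with interior time, the fraction of pairs $(u,j)$ for which $u$ is used at $y_j(u)$ is at least

$$(1-1/q)^2(1-6bK/q)\ge1-7bK/q.\tag{2}$$

Number the rounds at each value $y$. Define the *phase* $\kappa(u,y)$ to be $2k-1$ for an unreflected member of round $k$, and $2k$ for a reflected member. All other elements taking the value $y$ receive distinct larger phases.

Order the values first by time and then by any fixed order of $\mathbb F_p$. Take the nodes $(u,\tau)\in U\times[T]$, with $T$ to be chosen. Column $j$ orders them lexicographically by

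$$\big(y_j(u),\ \tau,\ \kappa(u,y_j(u))\big).\tag{3}$$

By (C1), a nontrivial tie class consists of the $b$ members on line $j$ of one cluster, in one copy $\tau$. Number them by level, reversing the numbering in reflected clusters. Property 1 follows from (C2). For each cluster containing a node, let the $g$ lines through its point form a bundle. This gives property 2.

**Step 5: Computing the intersections.** Fix $v=(u,\tau)$ with $u$ regular. Other nodes have no bundles.

First let $j,l$ lie in one bundle of $v$, with value $y=(t,\eta)$ and phase $\kappa$. By (3), a node $(u',\tau')$ belongs to $B_j(v)\cap B_l(v)$ in exactly these cases:

- $\max(y_j(u'),y_l(u'))<y$;
- this maximum equals $y$, and $\tau'<\tau$;
- this maximum equals $y$, $\tau'=\tau$, and $\kappa(u',y)<\kappa$.

By (U1), the first two counts are the same for all $j\ne l$. They are also the same for all $j=l$, in which case the third count is $b(\kappa-1)$.

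For $j\ne l$, consider a complete earlier round at $y$. Reflection shows that equally many of its members have $\max(x_j,x_l)=t$ and $\min(x_j,x_l)=t$. Moreover,

$$\mathbf 1[\max(x_j,x_l)=t]+\mathbf 1[\min(x_j,x_l)=t]=\mathbf 1[x_j=t]+\mathbf 1[x_l=t].$$

The right side sums to $4b$ over the round. So each complete earlier round contributes $2b$ to the third count.

If $\kappa$ is even, the unreflected clusters of the current round also precede $v$. Only the cluster containing columns $j,l$ contributes. The lines $j,l$ meet at the point of $v$, say at level $i$. By (C1) and (C2), the contributing members are that point and the $i-1$ lower points on each line. Their number is $2i-1$ for every pair in the bundle.

Thus, within a bundle, $C^v$ has a constant diagonal and constant off-diagonal entries.

Next suppose that $y=y_j(u)$ and $y'=y_l(u)$ differ. Each copy $\tau'<\tau$ contributes the number of $u'$ with $y_j(u')\le y$ and $y_l(u')\le y'$. Each copy $\tau'>\tau$ contributes the corresponding number with strict inequalities. By (U1), their total depends only on $(y,y',\tau,T)$.

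The contribution of copy $\tau$ depends on $u,j,l$, but not on $\tau$ or $T$. By (U2), the data $(j,l,y,y')$ determine $u$. We can therefore write

$$C^v_{jl}=F(y,y',\tau,T)+\theta_{jl}(y,y'),\tag{4}$$

where the integers $\theta_{jl}(y,y')=\theta_{lj}(y',y)$ do not depend on $T$. Set $\theta_{jl}(y,y')=0$ when $y=y'$, or when no regular element has these values at $(j,l)$.

**Step 6: Cancelling the asymmetric term.** Identify the values with $1,\dots,M$ in order. We insert extra nodes with positions $z\in\{\frac12,\frac32,\dots,M+\frac12\}^D$. In column $j$, such a node lies at $z_j$, in a gap of the order on values. Ties among extra nodes are broken arbitrarily. This leaves the pools unchanged.

For $j<l$, define a signed measure $\omega_{j,l,y,y'}$ on positions. For each $\epsilon,\epsilon'\in\{\pm1\}$, it gives weight $\epsilon\epsilon'$ to the position with

$$z_j=y-\epsilon/2,\qquad z_l=y'-\epsilon'/2,$$

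and all other coordinates equal to $\frac12$. For values $w,w'$, its mass on $\{z_j<w,\ z_l<w'\}$ is $\mathbf 1[w=y]\,\mathbf 1[w'=y']$. Its mass is zero on any set whose definition does not involve both coordinates $j$ and $l$.

Insert extra nodes with multiplicities

$$R-\sum_{j<l}\sum_{y,y'}\theta_{jl}(y,y')\,\omega_{j,l,y,y'}(z),$$

where the integer $R$ is large enough to make all multiplicities nonnegative. The constant $R$ adds a count that depends only on the two values and on whether $j=l$. The sum cancels $\theta$ in (4), and has no effect on entries with equal values.

Entries of $C^v$ with distinct values now depend only on those values, and the symmetry within each bundle is preserved. A permutation within bundles preserves the value of every column and fixes all columns outside bundles. Property 3 follows.

The number $N_0$ of extra nodes does not depend on $T$. Given large $N$, take $T=\lfloor(N-N_0)/|U|\rfloor$, and put the fewer than $|U|$ remaining nodes on top without ties. Since $T|U|/N\to1$, inequality (2) gives property 4. This proves Lemma 3.2. □

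### A.3. Information loss of STAGE

*Proof of Theorem 3.1.* For the upper bound, choose an edge at each node. Its encoding reveals a multiset of $2d$ ranks that includes the $d$ ranks of the node. So at most $(2d)^{nd}$ rank tables have the same encodings.

For the lower bound, put $b=m^m$, $g=(m^2+1)b$ and $K=b^2g^3$. Choose the largest $m$ with

$$mbKg=m(m^2+1)^4m^{7m}\le d.$$

Then $\log d=(7+o(1))m\log m$. Let $q$ be the largest multiple of $K$ with $D=qg\le d$. We have $q\ge mbK$ and $D\ge(1-1/m)d$.

Apply Lemma 3.2 with $N=n-1$ for the star, or $N=n/2$ for the second family of graphs. The number $Z$ of entries in pools is at least $(1-8/m)ND$.

**Breaking the ties.** In every pool, choose $\pi\in\mathcal N$ from Lemma A.2 and place $v_i$ in position $\pi(i)$. This gives $(m!)^Z$ distinct tie-free tables.

Let $(\alpha_j(v),c_j(v))$ be the signature of $v$ in its pool in column $j$, or $(1,0)$ if there is no such pool. Let $A_j(v)$ be the set of members of that pool placed before $v$. Then $P_j(v)$ is the disjoint union of $B_j(v)$, $A_j(v)$ and $\{v\}$, where $B_j(v)$ refers to the table before ties are broken.

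For $l\ne j$, property 1 gives $|A_j(v)\cap B_l(v)|=c_j(v)$ and $A_j(v)\cap A_l(v)=\emptyset$. Hence

$$\Gamma^v_{jj}=C^v_{jj}+\alpha_j(v),\qquad \Gamma^v_{jl}=C^v_{jl}+c_j(v)+c_l(v)+1.\tag{5}$$

**Finding a large class.** Classify the tables by the multiset of signatures in every bundle, together with every node's signature in column 1. By property 2 and Lemma A.2, a bundle has at most $g$ possible signatures. It therefore has at most $\binom{2g-1}{g}\le4^g$ possible multisets. There are $Z/g$ bundles, so some class contains at least

$$(m!/4)^Z\,g^{-N}\tag{6}$$

tables. Column 1 is the same throughout this class.

Take two tables in the class and a node $v$. Some permutation $\sigma_v$ within the bundles of $v$ matches their signatures and fixes column 1. By property 3 and (5), it carries one matrix $\Gamma^v$ to the other. Add $d-D$ copies of column 1 to every table, and extend $\sigma_v$ by fixing them. The same conclusion holds.

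**Adding the graph.** For the star, let the $N$ nodes be the leaves, and put the center $h$ on top in every column. Then $P_l(h)=V$ and $e(P_j(v),V)=\Gamma^v_{jj}$. By (1), applying $\sigma_v$ at both endpoints gives an isomorphism between the two STAGE-edge-graphs of $(v,h)$, and likewise of $(h,v)$.

For the second family, let the $N$ nodes be the attached leaves, and write $v'$ for the neighbor of $v$. In every column, put the nodes $v'$ above all leaves, in the order that their leaves have in column 1. Then $P_l(v')$ depends neither on $l$ nor on the table, and

$$e(P_j(v),V)=\Gamma^v_{jj},\qquad e(P_j(v),P_l(v'))=\Gamma^v_{j1}.$$

Since $\sigma_v$ fixes column 1, it again gives the required isomorphisms. The encodings of edges between nodes $v'$ are constant.

In both cases, $\Phi_{\rm S}$ is constant on the class, and each node has a fixed multiset of ranks. By (6) and Lemma A.1,

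$$\Lambda^\circ(\Phi_{\rm S})\ge Z(\log m!-2)-N\log g-n\log d-\log d!\ge\left(\tfrac17-o(1)\right)Nd\log d.$$

Here $o(1)$ tends to zero as $d\to\infty$, uniformly over all sufficiently large $n$. Substituting the two choices of $N$ completes the proof. □

### A.4. Dependencies of every order with ties

*Proof of Proposition 3.3.* Let $a=d!$ and $n=\mu a^2$. Give each node of the cycle a permutation of $[d]$ as its attribute vector. Require every ordered pair of permutations to occur exactly $\mu$ times on clockwise edges.

A random node then has a uniformly random permutation, and the endpoints of a random edge have independent uniform permutations. Each probability in $\Phi_k$ consequently depends only on the sets of thresholds used at the two endpoints. Rename the hypergraph nodes $(u,j)$ and $(v,j)$ as $(1,x_j^u)$ and $(2,x_j^v)$. This identifies every edge hypergraph, under every such assignment, with one fixed hypergraph.

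These assignments can be read from Eulerian circuits of the digraph on $a$ vertices with $\mu$ arcs for each ordered pair, including loops. The BEST theorem (van Aardenne-Ehrenfest & de Bruijn, 1951) states that a connected Eulerian digraph has $t\prod_w(\deg^+(w)-1)!$ Eulerian circuits starting with a fixed arc. Here $t\ge1$ counts the spanning arborescences with a fixed root.

Each assignment arises from at most $(\mu!)^{a^2}$ circuits. By Stirling's formula, the number of assignments is at least

$$\frac{((a\mu-1)!)^a}{(\mu!)^{a^2}}=a^n\,n^{-O_d(1)}.$$

Distinct assignments have distinct rank tables, and an equivalence class contains at most $2n\,d!$ of them. Taking logarithms gives the result. □

### A.5. The optimal edge-local loss

*Proof of Theorem 3.4.* For the upper bound, $\Phi_{\rm loc}$ reveals the multiset $\{\!\{P_j(v)\}\!\}_j$ at every node. Without ties, exactly $d$ of all these sets have any given size, counted with multiplicity.

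Put $L=\lceil\log d\rceil$. To specify a column, first choose its initial sets of sizes $L,2L,\dots$. There are at most $d^{n/L}\le2^n$ choices. These sets cut the column into segments of at most $L$ nodes, and there are at most $L^n$ choices of positions within the segments. Hence at most $(2L)^{nd}$ rank tables share an encoding.

For the lower bound, it suffices to consider $\Phi_{\rm loc}$. Let $b=\lfloor\frac12\log d\rfloor$, and form $\lfloor(n-1)/b\rfloor$ disjoint blocks of $b$ leaves. Every column lists the blocks in one fixed order, then the remaining leaves in one fixed order, and finally the center.

Each block has $(b!)^d$ choices of internal orders. For each node $v$ and each subset $S$ of the block, record the number of columns in which $P_j(v)$ meets the block in $S$. This record determines $\Phi_{\rm loc}$ on all edges incident to the block, and it has at most $(d+1)^{b2^b}$ possible values. For large $d$, some record is therefore shared by a number of choices whose logarithm is at least

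$$d\log b!-b2^b\log(d+1)\ge db(\log b-2).$$

Choose independently from this class in every block. The blocks contain at least $n-b$ nodes, so Lemma A.1 gives

$$\Lambda^\circ(\Phi_{\rm loc})\ge(n-b)d(\log b-2)-n\log d-\log d!.$$

For $n\ge(\log d)^2$, the right side is at least $nd(\log\log d-C)$ for an absolute constant $C$. □
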